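# A Short Proof of the Maximum Principle for Infinite-Horizon Optimal Control Problems with Dominating Discount

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aseev and Veliov proved that a locally weakly overtaking optimal control satisfies the maximum principle in normal form, with the adjoint variable given by an explicit integral. Their theorem concerns problems with free state at infinity and data that are smooth in the state. It requires the discount rate to dominate the growth of the trajectories, of their sensitivity to the initial state, and of the gradient of the utility. We give a short self-contained proof under exactly their assumptions. The objective is expanded only on a fixed finite interval, by a single integration by parts, and its tail is merely bounded. The proof uses no Lebesgue points, no linearization of the varied trajectory and no previously established maximum principle.

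**Keywords:** infinite horizon, Pontryagin maximum principle, dominating discount, overtaking optimality, increment formula.

**AMS (MOS) subject classification:** 49K15, 91B62

## 1 Introduction

In an optimal control problem on $[0,\infty)$, such as a model of economic growth, there is no final time at which the adjoint variable can be prescribed. The maximum principle may then be abnormal, and the adjoint variable need not vanish at infinity [11]. More can be said if discounting is strong enough. This was shown by Aubin and Clarke [8] for linear systems, and by Aseev and Kryazhimskii [2, 3] for nonlinear autonomous ones. In the latter papers the adjoint variable is represented by a Cauchy-type integral. Aseev and Veliov [4] established this representation for non-autonomous problems whose objective may diverge. Their theorem is the subject of the present note.

The proof in [4] places a needle variation at a Lebesgue point and expands the varied trajectory to first order on the whole half-line. It then bounds the remainder uniformly in time and takes a double limit in two integrals. The subsequent papers [5, 6], surveyed in [7], develop the needle variations technique under more general hypotheses. Belyakov [9] gives a brief needle argument, but takes the required first-order estimate of the tail of the objective as an assumption. Another approach, due to Khlopin [12] and Aseev [1], turns the tail into the terminal term of a finite-horizon problem. In [12] this term is constructed by compactness and treated by the nonsmooth maximum principle.

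Our observation is that no derivative of the tail, or of the varied trajectory, is needed. Suppose that the optimal control is changed on a subset of $[0,S]$ of small measure $\alpha$. Under the dominating discount assumptions, the part of the objective beyond a time $T\ge S$ changes by at most $\varepsilon_T\alpha$, where $\varepsilon_T\to0$ as $T\to\infty$. Optimality therefore limits the gain on $[0,T]$ to $\varepsilon_T\alpha$. One integration by parts turns this into the maximum condition, up to the error $\varepsilon_T$, for the adjoint solution vanishing at $T$. It remains to let $T\to\infty$ in a pointwise inequality.

The same integration by parts proves the convergence of the Cauchy-type integral, so the theorem on differentiation with respect to initial data is not needed either. Apart from existence, uniqueness and continuation of solutions of differential equations, we use only Gronwall's inequality and the bounded convergence theorem on a finite interval.

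The individual tools are known. Lemma 2 below is a version of Rozonoer's increment formula [13]. The device of tracing the perturbed state back to time $0$ comes from [4]. Adjoint solutions vanishing at a finite time appear in [2, 3, 9]. Varying the control on a set where the maximum condition fails is also a familiar argument (compare [6]). Our contribution is their combination with the tail bound, which removes the first-order analysis on the half-line.

Section 2 states the theorem and Section 3 proves it. Section 4 shows that the same proof works under a growth condition of the kind used in [5]. The weaker regularity assumptions of [6] are not considered here.

## 2 Statement of the problem and main result

Let $G\subset R^n$ be open and convex, $x_0\in G$, $U\subset R^m$ nonempty, and $\rho\in R^1$. Given $f:[0,\infty)\times G\times U\to R^n$ and $g:[0,\infty)\times G\times U\to R^1$, we consider the problem

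$$
\int_0^\infty e^{-\rho t}g(t,x(t),u(t))\,dt\to\max,
$$

$$
\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad u(t)\in U. \tag{1}
$$

**Assumption (A1):** *The functions $f$, $g$, $f_x$, $g_x$ are measurable in $t$ and continuous in $(x,u)$. They are bounded on $[0,T]\times B$ for every $T>0$ and every bounded set $B\subset G\times U$.*

A control $u:[0,\infty)\to U$ is *admissible* if it is measurable and locally bounded. By (A1), for such a control the differential equation in (1) has a unique Carathéodory solution through any point of $[0,\infty)\times G$. This solution can be continued, in either time direction, as long as it remains in a compact subset of $G$ (see [10]). We write

$$
J_T(x,u)=\int_0^Te^{-\rho t}g(t,x(t),u(t))\,dt,\qquad d(u,u_*)=\operatorname{meas}\{t\ge0:\ u(t)\ne u_*(t)\}.
$$

**Definition 1:** *Let $u_*$ be an admissible control whose trajectory $x_*$ exists in $G$ on $[0,\infty)$. It is locally weakly overtaking optimal (LWOO) if there is $\delta>0$ such that*

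$$
\liminf_{T\to\infty}\,[J_T(x,u)-J_T(x_*,u_*)]\le0
$$

*for every admissible $u$ with $d(u,u_*)\le\delta$ whose trajectory $x$ exists in $G$ on $[0,\infty)$.*

This is the definition in [4], with its quantifiers written as a lower limit. The remaining assumptions refer to a fixed LWOO control $u_*$ and its trajectory $x_*$. We denote by $x(\zeta;\cdot)$ the solution with control $u_*$ and initial state $\zeta$.

**Assumption (A2):** *There are $\mu,r,\kappa,c_1\ge0$ and $\beta>0$ with the following properties:*

*(i) $\|x_*(t)\|\le c_1e^{\mu t}$ for all $t\ge0$;*

*(ii) if $u$ is admissible and $d(u,u_*)\le\beta$, then its trajectory $x$ exists in $G$ on $[0,\infty)$, and*

$$
\|g_x(t,y,u_*(t))\|\le\kappa(1+\|y\|^r)\qquad\text{for all } t\ge0,\ \ y\in\operatorname{co}\{x(t),x_*(t)\}.
$$

**Assumption (A3):** *There are $\lambda\in R^1$, $\gamma>0$ and $c_2\ge0$ such that, whenever $\zeta\in G$ and $\|\zeta-x_0\|<\gamma$, the solution $x(\zeta;\cdot)$ exists in $G$ on $[0,\infty)$ and*

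$$
\|x(\zeta;t)-x_*(t)\|\le c_2\|\zeta-x_0\|e^{\lambda t},\qquad t\ge0.
$$

**Assumption (A4):** $\rho>\lambda+r\max\{\lambda,\mu\}$.

Let $Z_*$ be the fundamental matrix of the system $\dot z=-[f_x(t,x_*(t),u_*(t))]^*z$ that equals the identity at $t=0$. Put

$$
\mathcal H(t,x,u,\psi)=e^{-\rho t}g(t,x,u)+\langle f(t,x,u),\psi\rangle .
$$

(The report version of [4] prints $e^{\rho t}$ in this formula. That is a misprint, and its proof uses $e^{-\rho t}$.)

**Theorem 1** (Aseev and Veliov [4])**.** *Let $u_*$ be an LWOO control with trajectory $x_*$, and let (A1)–(A4) hold.*

*(i) For each $t\ge0$ the integral*

$$
I_*(t)=\int_t^\infty e^{-\rho s}[Z_*(s)]^{-1}g_x(s,x_*(s),u_*(s))\,ds \tag{2}
$$

*is absolutely convergent.*

*(ii) The function $\psi(t)=Z_*(t)I_*(t)$ is locally absolutely continuous, and for almost every $t\ge0$*

$$
\dot\psi(t)=-\mathcal H_x(t,x_*(t),u_*(t),\psi(t)), \tag{3}
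$$

$$
\mathcal H(t,x_*(t),u_*(t),\psi(t))=\sup_{u\in U}\mathcal H(t,x_*(t),u,\psi(t)). \tag{4}
$$

## 3 Proof of the main result

Fix $v\in U$. For a measurable set $E\subset[0,\infty)$, let $u_E$ be the admissible control equal to $v$ on $E$ and to $u_*$ elsewhere. We begin with two facts about finite intervals, which depend only on (A1).

**Lemma 1.** *For every $S>0$ there is a constant $K$ with the following property. Let $E\subset[0,S]$ be measurable, $s\in[0,S]$ and $\xi\in R^n$. If $\sigma=\|\xi-x_*(s)\|+\operatorname{meas}E$ is sufficiently small, then the solution $x$ with control $u_E$ and $x(s)=\xi$ exists in $G$ on $[0,S]$, and $\|x(t)-x_*(t)\|\le K\sigma$ there.*

**Proof.** Choose $a>0$ so that the closed $a$-neighborhood $Q$ of $x_*([0,S])$ lies in $G$. Let $M\ge1$ bound $f$ and $f_x$ on $[0,S]\times Q\times(u_*([0,S])\cup\{v\})$. As long as $\|x-x_*\|\le a$, we have

$$
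\|\dot x-\dot x_*\|\le M\|x-x_*\|+2M\mathbf 1_E .
$$

Gronwall's inequality, applied on either side of $s$, gives $\|x-x_*\|\le K\sigma$ with $K=2Me^{MS}$. If $K\sigma<a$, the distance $a$ is never reached, so the solution extends to $[0,S]$. □

**Lemma 2.** *Let $p$ be any solution of (3) on $[0,T]$, and put $h(t,x,u)=\mathcal H(t,x,u,p(t))$. For small $\alpha>0$, let $E_\alpha\subset[0,T]$ have measure at most $\alpha$. Let $x_\alpha$ be a solution on $[0,T]$ with control $u_\alpha=u_{E_\alpha}$ and arbitrary initial state. Suppose that $\Delta_\alpha=x_\alpha-x_*$ is $O(\alpha)$ uniformly on $[0,T]$. Then, as $\alpha\to0$,*

$$
J_T(x_\alpha,u_\alpha)-J_T(x_*,u_*)+\langle p,\Delta_\alpha\rangle\Big|_0^T
=\int_{E_\alpha}[h(t,x_*,v)-h(t,x_*,u_*)]\,dt+o(\alpha). \tag{5}
$$

**Proof.** Write the boundary term as the integral of $\frac{d}{dt}\langle p,\Delta_\alpha\rangle$ and use (3). The left side of (5) becomes

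$$
\int_0^T\big[h(t,x_\alpha,u_\alpha)-h(t,x_*,u_*)-\langle h_x(t,x_*,u_*),\Delta_\alpha\rangle\big]\,dt .
$$

This differs from the integral in (5) by $\int_0^TR_\alpha\,dt$, where

$$
R_\alpha=h(t,x_\alpha,u_\alpha)-h(t,x_*,u_\alpha)-\langle h_x(t,x_*,u_*),\Delta_\alpha\rangle .
$$

By (A1) and the mean value theorem, $R_\alpha=O(\alpha)$ uniformly in $t$. Hence $E_\alpha$ contributes $O(\alpha^2)$. For $t\notin E_\alpha$, the number $R_\alpha(t)$ is the first-order Taylor remainder of $h(t,\cdot,u_*(t))$ at $x_*(t)$. Thus the bounded functions $\mathbf 1_{[0,T]\setminus E_\alpha}R_\alpha/\alpha$ tend to $0$ pointwise, and their integrals tend to $0$. □

We now prove Theorem 1. Put

$$
\nu=\max\{\lambda,\mu\}\ge0,\qquad \eta=\rho-\lambda-r\nu,\qquad c=c_2\kappa\big(1+(c_1+c_2\gamma)^r\big).
$$

By (A4), $\eta>0$. If $y$ lies on one of the segments in (A2)(ii) and $\|y-x_*(t)\|\le c_2\gamma e^{\lambda t}$, then $\|y\|\le(c_1+c_2\gamma)e^{\nu t}$. For such $y$, which include $y=x_*(t)$, we therefore have

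$$
c_2e^{(\lambda-\rho)t}\|g_x(t,y,u_*(t))\|\le ce^{-\eta t}. \tag{6}
$$

**Step 1: convergence of the integral.** Fix $T>0$ and set

$$
q=e^{-\rho T}g_x(T,x_*(T),u_*(T)),\qquad w=[Z_*(T)]^{-1}q,
$$

so that $w$ is the integrand of (2) at $s=T$. Apply Lemma 2, with $g$ replaced by $0$, to $p(t)=Z_*(t)w$, $E_\alpha=\emptyset$ and $x_\alpha=x(x_0+\alpha w;\cdot)$. Here $\Delta_\alpha=O(\alpha)$ by (A3). Since $p(0)=w$ and $p(T)=q$, we obtain

$$
\alpha\|w\|^2=\langle q,\Delta_\alpha(T)\rangle+o(\alpha)\le\alpha c_2e^{\lambda T}\|q\|\,\|w\|+o(\alpha).
$$

By (6), $\|w\|\le ce^{-\eta T}$, which proves (i). Consequently $\psi=Z_*I_*$ is locally absolutely continuous, and the product rule gives (3).

**Step 2: the gain on a finite interval.** Fix $S>0$ and take $K$ from Lemma 1. We claim that for every $E\subset[0,S]$ of sufficiently small measure $\alpha$, the trajectory $x$ of $u_E$ satisfies

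$$
J_T(x,u_E)-J_T(x_*,u_*)\le\varepsilon_T\,\alpha\quad\text{for all }T\ge S,\qquad\text{where }\ \varepsilon_T=\frac{cK^2}{\eta}e^{-\eta T}. \tag{7}
$$

We may assume $\alpha\le\min\{\beta,\delta\}$ and $K^2\alpha<\gamma$. By (A2)(ii), $x$ exists on $[0,\infty)$, and Lemma 1 with $s=0$ gives $\|x(S)-x_*(S)\|\le K\alpha$. Apply Lemma 1 again, now with $s=S$, $\xi=x(S)$ and the empty set in place of $E$. It yields $\zeta\in G$ with $\|\zeta-x_0\|\le K^2\alpha$ and $x(\zeta;S)=x(S)$.

Since $u_E=u_*$ on $(S,\infty)$, uniqueness gives $x(t)=x(\zeta;t)$ for $t\ge S$. Hence, by (A3),

$$
\|x(t)-x_*(t)\|\le c_2K^2\alpha e^{\lambda t},\qquad t\ge S.
$$

Thus (6) holds on the segment joining $x_*(t)$ to $x(t)$, and the mean value theorem gives

$$
e^{-\rho t}\,|g(t,x(t),u_*(t))-g(t,x_*(t),u_*(t))|\le cK^2\alpha e^{-\eta t},\qquad t\ge S. \tag{8}
$$

Integrating (8) from $T$ to any $T'\ge T$, we find

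$$
J_T(x,u_E)-J_T(x_*,u_*)\le J_{T'}(x,u_E)-J_{T'}(x_*,u_*)+\varepsilon_T\alpha .
$$

Taking the lower limit as $T'\to\infty$ and using Definition 1 proves (7).

**Step 3: the maximum condition.** Fix $T\ge S$. The function $\psi_T(t)=\psi(t)-Z_*(t)I_*(T)$ solves (3) and vanishes at $T$. We show that

$$
D_T(t):=\mathcal H(t,x_*(t),v,\psi_T(t))-\mathcal H(t,x_*(t),u_*(t),\psi_T(t))\le\varepsilon_T\quad\text{a.e. on }[0,S]. \tag{9}
$$

Otherwise there is $\varepsilon>0$ such that $D_T\ge\varepsilon_T+\varepsilon$ on a set $F\subset[0,S]$ of positive measure. For each small $\alpha>0$, choose $E_\alpha\subset F$ of measure $\alpha$, and let $x_\alpha$ be the trajectory of $u_{E_\alpha}$ starting at $x_0$. By Lemma 1 on $[0,T]$, $\Delta_\alpha=O(\alpha)$ there. So Lemma 2 applies with $p=\psi_T$, and its boundary term is zero because $\Delta_\alpha(0)=0$ and $\psi_T(T)=0$. Together with (7), it gives

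$$
(\varepsilon_T+\varepsilon)\alpha\le\int_{E_\alpha}D_T(t)\,dt\le\varepsilon_T\alpha+o(\alpha),
$$

which is impossible for small $\alpha$. This proves (9).

Let $T\to\infty$ through the integers. Then $\varepsilon_T\to0$, and $\psi_T(t)\to\psi(t)$ because $I_*(T)\to0$. Hence

$$
\mathcal H(t,x_*(t),v,\psi(t))\le\mathcal H(t,x_*(t),u_*(t),\psi(t))\quad\text{a.e. on }[0,S].
$$

Finally, let $S$ run through the positive integers and $v$ through a countable dense subset of $U$. Since $\mathcal H$ is continuous in $u$ and $u_*(t)\in U$, we obtain (4). □

## 4 Problems with a general growth condition

The exponential bounds served only to provide integrable majorants in Steps 1 and 2. They can be replaced by the following condition, of the kind used in [5].

**Assumption (A5):** *There are $\gamma>0$ and an integrable function $\ell:[0,\infty)\to[0,\infty)$ such that, whenever $\zeta\in G$ and $\|\zeta-x_0\|<\gamma$, the solution $x(\zeta;\cdot)$ exists in $G$ on $[0,\infty)$ and, for almost every $t\ge0$,*

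$$
\max_{y\in\operatorname{co}\{x(\zeta;t),\,x_*(t)\}}e^{-\rho t}\big|\langle g_x(t,y,u_*(t)),\,x(\zeta;t)-x_*(t)\rangle\big|\le\|\zeta-x_0\|\,\ell(t).
$$

Assumption (A2)(ii) concerns only trajectories starting at $x_0$, whereas (A5) concerns perturbed initial states. For this reason we proved Theorem 1 directly instead of deducing it from the next statement.

**Theorem 2.** *Let $u_*$ be an LWOO control with trajectory $x_*$, and let (A1) and (A5) hold. Then claims (i) and (ii) of Theorem 1 hold.*

**Proof.** For almost every $T>0$, the inequality in (A5) holds at $t=T$ simultaneously for all its points $\zeta$ of the form $x_0+b/k$, where $b$ is a rational vector and $k$ is a positive integer. Fix such a $T$ and define $q$, $w$, $p$ as in Step 1. Take $x_\alpha=x(x_0+\alpha b;\cdot)$, so that $\Delta_\alpha=O(\alpha)$ on $[0,T]$ by Lemma 1. Lemma 2, with $g$ replaced by $0$, and (A5) give, along $\alpha=1/k\to0$,

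$$
\alpha\langle w,b\rangle=\langle q,\Delta_\alpha(T)\rangle+o(\alpha)\le\alpha\|b\|\,\ell(T)+o(\alpha).
$$

Since $b$ is an arbitrary rational vector, $\|w\|\le\ell(T)$. This proves (i), and (3) follows as before.

In Step 2, the trajectory $x$ exists on $[0,S]$ by Lemma 1 and is continued to $[S,\infty)$ by $x(\zeta;\cdot)$. By (A5) and the mean value theorem, (8) holds almost everywhere with right side $K^2\alpha\,\ell(t)$. Hence (7) holds with $\varepsilon_T=K^2\int_T^\infty\ell(t)\,dt$, which tends to $0$. Step 3 is unchanged. □
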